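# Limits to Terminal Functions in Bayesian Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

## 0. Summary

We study finite Markov decision processes with discount factor $\beta$, driven by an observed i.i.d. sequence whose law is one of finitely many strictly positive distributions on $d+1$ points. Van Hee (1976) approximates the Bayesian value by $n$ steps of backward induction from a piecewise linear terminal function. His error bound is $O((\beta\rho)^n n^{-1/2})$, where $\rho$ is the Chernoff coefficient of the two closest distributions. We ask what can be gained by any other fixed terminal function that is Lipschitz and piecewise analytic.

In section 3 we construct, for every such family of distributions, a model in which the uniform error cannot be improved by more than a constant factor. In section 4 we show that in separable models, for almost every family, the exponent $\frac12$ can be raised to $d-\frac12$. It can be raised no further if the two closest distributions have no common optimal action. For almost every family with $d\ge2$, a smaller gain is possible under a mixing condition.

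## 1. Introduction and Preliminaries

We use the model of van Hee (1976) with an external process that is always visible (his case $B=S$). The state space $S$, the action space $A$ and the parameter space $\Theta$ are finite, with $\#\Theta\ge2$. The reward is $r(s,a)$, and $0<\beta<1$. Given $\theta$, the external variables are i.i.d. on $E=\{0,\dots,d\}$ with law $p(\cdot|\theta)$. These laws are assumed throughout to be *strictly positive and pairwise distinct*. If $y$ is observed, the next state has law $P(\cdot|s,a,y)$.

Let $W$ be the set of priors. We identify $\theta$ with the corresponding vertex of $W$. Functions on $W$ are extended to $\mathbb R_+^\Theta$ by positive homogeneity. Put $|x|:=\sum_\theta|x_\theta|$ and $(L_yx)_\theta:=p(y|\theta)x_\theta$, and define

$$Kg:=\sum_y g\circ L_y,\qquad (Uf)(s,x):=\max_a\Big\{r(s,a)|x|+\beta\sum_{y,s'}P(s'|s,a,y)f(s',L_yx)\Big\}.$$

Thus $K^ng(q)$ is the expectation of $g$ at the posterior after $n$ observations. The *value function* $v$ is the unique bounded fixed point of $U$.

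Both operators preserve convexity. In the norm $|\cdot|$ we have $\operatorname{Lip}Kg\le\operatorname{Lip}g$ and $\operatorname{Lip}Uf\le\max|r|+\beta\operatorname{Lip}f$. Hence $v$ is convex and Lipschitz. Further, $U$ is monotone, and $U(f+g)=Uf+\beta Kg$ if $g$ does not depend on $s$. So for $g,g'$ independent of $s$,

$$|f-v-g|\le g'\quad\Longrightarrow\quad|U^nf-v-\beta^nK^ng|\le\beta^nK^ng'.\tag{1.1}$$

Define

$$\rho(\theta,\theta'):=\min_{0\le\alpha\le1}\sum_yp(y|\theta)^\alpha p(y|\theta')^{1-\alpha}.$$

Label $\Theta$ so that $\rho:=\rho(1,2)$ is the largest value with $\theta\neq\theta'$. We call $\{1,2\}$ a *closest pair*, and the priors carried by it the *edge*. Put

$$\gamma:=\beta\rho,\qquad\lambda_y:=\log\frac{p(y|1)}{p(y|2)},\qquad b_y:=\lambda_y-\lambda_0,$$

and number $E$ so that $b_1\ne0$.

Van Hee's terminal function is the mean of two bounds for $v$. The upper one is $w(s,q):=\sum_\theta q_\theta v(s,\theta)$. The lower one, $\ell$, is the best Bayesian return among the Markov policies that are optimal for some $\theta$. His corollary 8 bounds the error by $\beta^nK^n\varepsilon$, where $\varepsilon$ is piecewise linear and vanishes at the vertices. By the standard estimate in lemma 5 below,

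$$\|U^n\tfrac12(w+\ell)-v\|=O(\gamma^nn^{-1/2}),\tag{1.2}$$

where $\|\cdot\|$ is the supremum over $S\times W$.

Competing terminal functions must be restricted, since $v$ itself has error zero. We call $f$ *elementary* if it is Lipschitz and its restriction to the edge is piecewise analytic. This means that the edge splits into finitely many closed intervals, on each of which $f$ agrees with a function analytic in a neighbourhood of that interval. For a function of $(s,q)$ we require this for each $s$. The class contains the continuous piecewise linear functions, and it is closed under linear combinations, finite maxima and composition with $L_y$.

**Theorem 1.** For every $p$ and $\beta$ there are $S,A,P,r$ with the following property. For each elementary $\tilde v$ there is a $c>0$ such that

$$\|U^n\tilde v-v\|\ge c\,\gamma^nn^{-1/2}\quad\text{for all }n\ge1.$$

If the $b_y$ generate a dense subgroup of $\mathbb R$, then also

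$$\liminf_n\ \gamma^{-n}n^{1/2}\max_s|(U^n\tilde v-v)(s,q)|>0$$

for each prior $q$ with support $\{1,2\}$.

So 1.2 can be improved only under further conditions. We use two. The first, for $0\le\tau<1$, is a mixing condition:

**(C$_\tau$)** $\ \operatorname{span}_s(Uf-Uf')\le\tau\beta K\operatorname{span}_s(f-f')$ for all $f,f'$.

Here span means maximum minus minimum. Inserting the maximizing actions shows that (C$_\tau$) holds if, for each $y$, any two laws $P(\cdot|s,a,y)$ and $P(\cdot|s',a',y)$ have total variation distance at most $\tau$.

We call a model *separable* if $r(s,a)=h(s)+h'(a)$ and $P(\cdot|s,a,y)$ does not depend on $s$. An example is the repeated newsvendor problem with observed demand, where the state records the last profit. Separable models satisfy (C$_0$).

The second condition concerns $p$. Let $\langle t\rangle$ be the distance from $t$ to $2\pi\mathbb Z$, and let $\Delta(\xi):=\max_y\langle\xi b_y\rangle$.

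**(D)** The closest pair is unique, and for all $\delta,\xi_*>0$

$$\inf_{|\xi|\ge\xi_*}|\xi|^{1+\delta}\Delta(\xi)^{d-1}\big(\Delta(\xi)+\langle\xi\lambda_0\rangle\big)>0.$$

Lemma 8 shows that (D) holds for Lebesgue almost every $p$.

**Theorem 2.** Let $d\ge2$ and assume (C$_\tau$) and (D). Put $\nu:=\log\tau/\log(\tau\gamma)$, with $\nu:=1$ if $\tau=0$. There are real numbers $c_j$ such that

$$\tilde v(s,q):=w(s,q)+\sum_{j=0}^{2d-3}c_j\min(q_1,e^jq_2)$$

satisfies

$$\|U^n\tilde v-v\|\le\gamma^n\,n^{-1/2-(d-1)\nu+o(1)}.$$

For separable models the exponent is $d-\frac12$; when $d=1$ this is already given by 1.2. The next theorem shows that this exponent is optimal, even if the terminal function is chosen for one state and one prior.

**Theorem 3.** Let the model be separable, assume (D), and suppose that no action is optimal for both parameters 1 and 2. Let $\tilde v$ be elementary, $s\in S$, $q_1q_2>0$ and $\delta>0$. Then

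$$|(U^n\tilde v-v)(s,q)|\ge\gamma^n\,n^{-(d-1/2)-\delta}\quad\text{for infinitely many }n.$$

Let $W_n(q)$ be the set of posteriors after $n$ observations. Van Hee points out that these sets may overlap. If they do, the conclusion of theorem 3 can fail, so (D) cannot be omitted.

**Theorem 4.** Let the model be separable and $\#\Theta=2$.

i) Suppose that $W_m(q)\cap W_{m+l}(q)\ne\emptyset$ for some $m\geq0$, $l\ge1$ and nondegenerate $q$. Then for each $k\in\mathbb N$ there is a piecewise linear $\tilde v$ with $\|U^n\tilde v-v\|=O(\gamma^nn^{-k})$.

ii) For every $p$ and every Lipschitz $\tilde v$ with $U\tilde v\ne v$, we have $\liminf_n\|U^n\tilde v-v\|^{1/n}\ge\gamma$.

Below, $c$ and $C$ denote positive constants that do not depend on $n$.

## 2. Reduction to a random walk

Let $\alpha\in(0,1)$ attain $\rho(1,2)$, and put $\mu_y:=p(y|1)^\alpha p(y|2)^{1-\alpha}/\rho$. Minimality gives $\sum_y\mu_y\lambda_y=0$. Let $Z_n$ be the centred random walk that takes step $\lambda_y$ with probability $\mu_y$. For a function $g$ on the edge define

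$$g^\circ(z):=e^{-\alpha z}g(e^z,1),\quad\text{so that}\quad g(x_1,x_2)=x_1^\alpha x_2^{1-\alpha}g^\circ(\log(x_1/x_2)).$$

Substitution gives

$$(Kg)^\circ=\rho Mg^\circ,\qquad Mg^\circ(z):=\sum_y\mu_yg^\circ(z+\lambda_y).\tag{2.1}$$

The function $\min(x_1,x_2)$ corresponds to $G(z):=\min(e^{(1-\alpha)z},e^{-\alpha z})$.

We use three classical facts.

- $\mathbb P[Z_n\in I]\le Cn^{-1/2}$, uniformly over unit intervals $I$.
- $\liminf n^{1/2}\,\mathbb P[Z_n\in I]>0$ if $I=[-R,R]$ and $R$ is large enough.
- The second fact holds for every open interval $I$ if the $b_y$ generate a dense group.

The first two follow from the Berry–Esseen theorem. The third is the local limit theorem of Shepp (1964).

Let $\psi(x):=\sum\min(x_\theta,x_{\theta'})$, summed over unordered pairs of distinct parameters.

**Lemma 5.** Let $g$ vanish at the vertices of $W$, with $\operatorname{Lip}g\le1$.

i) $|g|\le\psi$, and $\|K^n\psi\|\le C\rho^nn^{-1/2}$.

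ii) If the closest pair is unique, there are $C$ and $\rho_1<\rho$, depending only on $p$, such that

$$|K^ng(q)-K^ng(q_1,q_2,0,\dots,0)|\le C\rho_1^n\quad\text{for all }q\in W.$$

**Proof.** i) To get $|g|\le\psi$, compare $x$ with the vector that retains only its largest coordinate. The first fact above gives $M^nG\le Cn^{-1/2}$. Now apply 2.1 to each pair, with its own $\alpha$ and $\rho(\theta,\theta')$.

ii) Put $x':=(x_1,x_2,0,\dots,0)$ and $\psi':=\psi-\min(x_1,x_2)$. If the largest coordinate is $x_1$ or $x_2$, then $|g(x)-g(x')|\le|x-x'|\le\psi'(x)$. Otherwise both $|g(x)|$ and $|g(x')|$ are at most $\psi'(x)$. Since $L_y$ commutes with $x\mapsto x'$, the difference in ii) is at most $2K^n\psi'(q)$. This involves only the other pairs. □

Let $f$ be a difference of Lipschitz convex functions on the edge, and put $F(t):=f(t,1-t)$. Let $\kappa_f$ be the image of the measure $t^{1-\alpha}(1-t)^\alpha F''(dt)$ under $t\mapsto u=\log(t/(1-t))$. We say that $f$ has a *kink at* $u$ if $\kappa_f$ has an atom there. In that case $f\circ L_y$ has a kink at $u-\lambda_y$.

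For convex $f$, the measure $\kappa_f$ is nonnegative, with mass at most $C\operatorname{Lip}f$. For elementary $f$, it consists of finitely many atoms and a density bounded by $Ce^{-|u|}$.

If $f$ vanishes at both ends of the edge, then

$$F(t)=-\int\min\{t(1-t'),\,t'(1-t)\}\,F''(dt'),$$

which says that $f^\circ=-G*\kappa_f$. With the convention $\hat g(\xi)=\int e^{-i\xi z}g(z)\,dz$, this becomes

$$\widehat{f^\circ}=-\hat G\,\hat\kappa_f,\qquad\hat G(\xi)=\frac1{(\alpha+i\xi)(1-\alpha-i\xi)}.\tag{2.2}$$

The operator $M$ multiplies Fourier transforms by $\chi(\xi):=\sum_y\mu_ye^{i\xi\lambda_y}$. We have

$$|\chi(\xi)|\le e^{-c\Delta(\xi)^2},\qquad|\chi(\xi)-e^{i\xi\lambda_0}|\le\Delta(\xi).\tag{2.3}$$

The first inequality follows from $1-|\chi|^2=\sum_{y,y'}\mu_y\mu_{y'}(1-\cos\xi(b_y-b_{y'}))$, and the second is immediate.

**Lemma 6.** Let $\lambda>0>\lambda'$ have an irrational ratio, and let $M'$ be the averaging operator of the centred walk with these two steps. Let $D$ be Lipschitz and convex on the edge, with kinks at $u_0-j\lambda$ for all integers $j\ge0$. If $f$ is elementary and agrees with $D$ at both ends, then for every $z$

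$$\limsup_n\ n^{1/2}|M'^n(f-D)^\circ(z)|>0.$$

**Proof.** Put $g:=f-D$, $b:=\lambda-\lambda'$ and $\Psi(z):=\sum_{j\in\mathbb Z}g^\circ(z+jb)$. Since $|g^\circ|\le CG$, the function $\Psi$ is continuous.

At time $n$ the walk lies in $n\lambda+b\mathbb Z$. By the de Moivre–Laplace theorem its point probabilities are $O(n^{-1/2})$, and they are asymptotic to $cn^{-1/2}$ uniformly on bounded sets. Hence

$$n^{1/2}M'^ng^\circ(z)-c\Psi(z+n\lambda)\to0.$$

Every tail of the sequence $n\lambda$ is dense modulo $b$. So if the assertion fails, then $\Psi=0$, and $\widehat{g^\circ}$ vanishes on $(2\pi/b)\mathbb Z$. By 2.2, $\kappa_f$ and $\kappa_D$ then have the same image in $\mathbb R/b\mathbb Z$. But the first image has finitely many atoms and the second has infinitely many. □

## 3. A model in which the bound is sharp

A terminal function can beat 1.2 if its positive and negative errors cancel. We prevent this by offering the controller options that are worthless under the true value function, but that look profitable when the error at certain test priors has either sign. The next lemma says that no elementary function passes all the tests. In this section all functions are restricted to the edge.

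Given weights $k_y\in[0,\frac12]$ and a finite set $\Omega\subset\mathbb R$, put

$$K_*g:=\sum_yk_y\,g\circ L_y,\qquad\phi(x):=\sum_{u\in\Omega}|x_1-e^ux_2|,\qquad D:=\sum_{j\ge0}(\beta K_*)^j\phi.$$

Then $D$ is Lipschitz and convex. It has a kink at $u-j\lambda_y$ whenever $u\in\Omega$, $j\ge0$ and $k_y>0$.

**Lemma 7.** The weights and $\Omega$ can be chosen so that, for each elementary $f$, there are $n\ge1$ and $u\in\Omega$ with $K_*^n(f-D)(e^u,1)\ne0$.

**Proof.** In each of two cases we make a choice and suppose that some elementary $f$ makes all these numbers zero. After replacing $f$ by $\phi+\beta K_*f$, they are zero for $n=0$ as well.

*Case 1: all $\lambda_y$ lie in $\lambda_*\mathbb Z$ for some $\lambda_*>0$.* Let $m_+\lambda_*$ and $-m_-\lambda_*$ be the extreme steps, so that $m_\pm\ge1$. Take $\Omega:=\{j\lambda_*:1\le j\le m_++m_-\}$. Take all $k_y$ equal to a number $k\in(0,\frac12]$ such that

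$$\beta k\sum_yp(y|2)e^{j\lambda_y}\ne1\qquad(j=2,3,\dots).\tag{3.1}$$

The numbers $a_n(j):=K^n(f-D)(e^{j\lambda_*},1)$ satisfy

$$a_{n+1}(j)=\sum_yp(y|2)\,a_n(j+\lambda_y/\lambda_*),$$

and they vanish for $1\le j\le m_++m_-$. Taking $j=m_-$ gives $a_n(0)=0$ for all $n$. Repeating the argument gives $a_0(j)=0$ for all $j\le0$. Therefore

$$f(t,1)=\phi(t,1)+\beta k\sum_yp(y|2)f(te^{\lambda_y},1)$$

along a sequence $t\downarrow0$. Both sides are convergent power series for small $t\ge0$, so their coefficients agree. Since $\phi(t,1)$ is affine near $0$, condition 3.1 forces $f(t,1)$ to be affine near $0$.

The convex function $D(t,1)$ agrees with this affine function on a sequence decreasing to $0$, so it too is affine near $0$. This contradicts the position of its kinks.

*Case 2: there is no such $\lambda_*$.* Then some steps $\lambda_y>0>\lambda_{y'}$ have an irrational ratio. Take $\Omega:=\{0\}$. Choose $k_y,k_{y'}>0$ with $k_y\mu_y\lambda_y+k_{y'}\mu_{y'}\lambda_{y'}=0$, and let the other weights be zero. The function

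$$m(t):=\sum_{j\in E}k_j\,p(j|1)^tp(j|2)^{1-t}$$

has a strict minimum at $t=\alpha$. Also $(K_*g)^\circ=m(\alpha)M'g^\circ$, with $M'$ as in lemma 6.

Let $l(x)=l_1x_1+l_2x_2$ agree with $f-D$ at both ends. Then for all $n$

$$l_1m(1)^n+l_2m(0)^n=-m(\alpha)^nM'^n(f-l-D)^\circ(0).$$

The right side is $O(m(\alpha)^n)$, so the left side vanishes identically. This contradicts lemma 6. □

**Proof of theorem 1.** Take the data of lemma 7, and fix $\eta\in(0,\frac12]$ with $\eta\operatorname{Lip}(\beta K_*D)\le1$.

*The model.* A state consists of a status (*open* or *closed*), a mode $\zeta\in\{0,1\}$, and an amount $h$ from a finite set. The reward is $h$.

Each action includes a *bet* $h(\cdot)$, and the next amount is $h(y)$ if $y$ is observed. The bet is worth $\beta\sum_yh(y)|L_yx|$. Every linear function on the edge has this form, because $p(\cdot|1)$ and $p(\cdot|2)$ are linearly independent. By offering a finite choice of bets, we can therefore give a move any convex piecewise linear *revenue*. There are two kinds of moves.

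- The *ordinary* move is always available and has revenue $(1+\zeta)\phi$. The next mode is $1$ with probability $\frac12+(\zeta-\frac12)k_y$. A closed state stays closed. In an open state the controller chooses the next status.
- The *special* moves $(u,\pm)$, $u\in\Omega$, are available only in open states and lead to a closed state. The next mode is $1$ with probability $\frac12+(\zeta-\frac12\pm\eta)k_y$. The revenue is the convex function
$$(1+\zeta)\phi(x)-|x_1-e^ux_2|\mp\eta\beta x_2K_*D(e^u,1).$$

Duplicating actions makes the action space the same in all states.

*The iterates.* For $n\ge1$, $U^n\tilde v$ equals $h|x|+V_n(\zeta,x)$ in closed states and $h|x|+V_n'(\zeta,x)$ in open states, with $V_n$ and $V_n'$ elementary. Put $D_n:=V_n(1,\cdot)-V_n(0,\cdot)$. Then $D_{n+1}=\phi+\beta K_*D_n$, so

$$D_n-D=(\beta K_*)^{n-1}(D_1-D).$$

In the maximum defining $V'_{n+1}$, the special move $(u,\pm)$ yields $V_{n+1}(\zeta,x)$ plus

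$$\pm\eta\beta\{K_*D_n(x)-x_2K_*D(e^u,1)\}-|x_1-e^ux_2|.\tag{3.2}$$

For the true value function, the difference between the two closed modes is $D$. With $D$ in place of $D_n$, expression 3.2 is nonpositive, by homogeneity and the choice of $\eta$. So giving each open state the value of its closed counterpart produces a fixed point of $U$ on the edge. Hence *on the edge, $v$ does not depend on the status.*

*The error.* Put $H_n:=\min_\zeta(V_n'-V_n)$. Since the controller may close at once, or may stay open,

$$0\le H_n\le2\max_s|U^n\tilde v-v|,\qquad H_{n+1}\ge\beta KH_n.$$

Choosing the better sign in 3.2 gives

$$H_{n+1}(e^u,1)\ge\eta\beta^n|K_*^n(D_1-D)(e^u,1)|\qquad(u\in\Omega,\ n\ge1).$$

By lemma 7 and continuity, there are $n_0$ and an open interval $I$ on which $H_{n_0}^\circ\ge c$. By 2.1,

$$H^\circ_{n_0+n}(z)\ge c\,\gamma^n\,\mathbb P[z+Z_n\in I].$$

Shepp's theorem now gives the second assertion. For the first, cover a sufficiently long interval $[-R,R]$ by finitely many translates $I-z_j$. For each large $n$, one of the probabilities $\mathbb P[z_j+Z_n\in I]$ is at least $cn^{-1/2}$. This proves the bound for large $n$. No earlier error is zero, since all later errors would then be zero. □

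## 4. Improved approximations

**Lemma 8.** Condition (D) holds for almost every $p$.

**Proof.** The function $\rho(\theta,\theta')$ is smooth in $p$. Its derivative with respect to $p(y|\theta)$ is $\alpha\,(p(y|\theta')/p(y|\theta))^{1-\alpha}$, where $\alpha$ is the minimizer for this pair. This is not constant in $y$. So a tie between two pairs is confined to a hypersurface.

The set $\{t\in[0,2\pi]^d:\prod_j\langle t_j\rangle\le\epsilon\}$ has measure $O(\epsilon\log^{d-1}(1/\epsilon))$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $\lambda\in\mathbb R^{d+1}$ therefore has the following property. For each $\delta>0$ there is a $c>0$ with

$$\langle\xi'\lambda_0\rangle\prod_{y=2}^d\langle\xi'b_y\rangle\ge c|\xi'|^{-1-\delta}\quad\text{for all nonzero }\xi'\in(2\pi/b_1)\mathbb Z.$$

Given $|\xi|\ge\xi_*$, let $\xi'$ be the nearest point of this lattice. Then $|\xi-\xi'|\le\Delta(\xi)/|b_1|$. If $\xi'=0$, then $\Delta(\xi)$ is bounded below. Otherwise $|\xi'|\le2|\xi|$, and the left side above is at most $C\Delta(\xi)^{d-1}(\Delta(\xi)+\langle\xi\lambda_0\rangle)$. This gives the inequality in (D).

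Finally, the map $(p(\cdot|1),p(\cdot|2))\mapsto\lambda$ is a submersion: the range of its differential is the sum of the two distinct hyperplanes $p(\cdot|1)^\perp$ and $p(\cdot|2)^\perp$. So preimages of null sets are null. Apply this to each pair of parameters. □

Put

$$N:=n^{(d-1)/2},\qquad R_n:=\{\xi:\Delta(\xi)\le n^{-1/2}\log n\}.$$

By 2.3, $|\chi|^n\le e^{-c\log^2n}$ outside $R_n$.

**Lemma 9.** Let $d\ge2$, assume (D), and fix $\xi_*>0$.

i) The distance between two points of $R_n$ is either at most $C_1n^{-1/2}\log n$ or at least $Nn^{-o(1)}$.

ii) Uniformly in $T\ge\xi_*$,

$$\int_{|\xi|\ge T}|\chi|^n\xi^{-2}d\xi\le\frac{n^{-1/2+o(1)}}{N\max(N,T)}+Ce^{-c\log^2n}.$$

**Proof.** i) The difference $\xi$ of the two points satisfies $\Delta(\xi)\le2n^{-1/2}\log n$. If $|\xi|\le\pi/|b_1|$, use $\Delta(\xi)\ge|b_1\xi|$. Otherwise use (D).

ii) Let $N'=Nn^{-o(1)}$ be the separation in i). Since $0\in R_n$, for large $n$ the set $R_n$ has no point with $\xi_*\le|\xi|<N'$. It meets each interval of length $N'$ in measure at most $C_1n^{-1/2}\log n$. With $T':=\max(T,N')$, the claim follows from $\sum_{j\ge0}(T'+jN')^{-2}\le2/(N'T')$. □

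**Proof of theorem 2.** The construction below does not depend on $\tau$, and $\nu\to1$ as $\tau\downarrow0$. So we may assume $\tau>0$.

*The error is almost independent of the state.* Let $f$ be Lipschitz and agree with $v$ at the vertices. Fix $s_0\in S$ and put $g_j:=(U^jf-v)(s_0,\cdot)$. By (C$_\tau$) and lemma 5,

$$\operatorname{span}_s(U^jf-v)\le C(\tau\beta)^jK^j\psi.$$

So 1.1 gives

$$|U^nf-v-\beta^{n-j}K^{n-j}g_j|\le C\tau^j\beta^nK^n\psi\qquad(n\ge j).\tag{4.1}$$

In particular $|g_{j+1}^\circ-\gamma Mg_j^\circ|\le C\tau^j\gamma^{j+1}M^{j+1}G$.

Put $\Gamma_j:=(\gamma\chi)^{-j}\widehat{g_j^\circ}$ and $\Lambda:=\max_y|\lambda_y|$. On a small complex disc $|\xi|\le\xi_*$ these functions are analytic, and

$$|\Gamma_{j+1}-\Gamma_j|\le C\big(\tau e^{\Lambda|\operatorname{Im}\xi|}/|\chi|\big)^j.$$

Choose $\xi_*$ so small that the expression in parentheses is at most $\sqrt\tau$. Then $\Gamma_j$ converges to an analytic function $\Gamma^f$, and

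$$|\Gamma_j-\Gamma^f|\le C(\tau/|\chi|)^j\quad\text{on }[-\xi_*,\xi_*].\tag{4.2}$$

*The coefficients.* By 1.1 and 2.1, adding to $f$ a function $g$ that is independent of $s$ adds $\widehat{g^\circ}$ to $\Gamma^f$. Hence

$$\Gamma^{\tilde v}(\xi)=\Gamma^w(\xi)+\hat G(\xi)\sum_jc_je^{(1-\alpha)j}e^{-ij\xi}.$$

Let the $c_j$ solve the Vandermonde system

$$\sum_{j=0}^{2d-3}c_je^{(1-\alpha)j}j^l=-i^l\,(\Gamma^w/\hat G)^{(l)}(0),\qquad l=0,\dots,2d-3.\tag{4.3}$$

The right sides are real, because $\Gamma^w/\hat G$ takes conjugate values at $\xi$ and $-\xi$ for real $\xi$. With this choice $\Gamma^{\tilde v}(\xi)=O(\xi^{2d-2})$.

*The estimate.* Now take $f=\tilde v$, and let $j$ be the least integer with $(\tau\gamma)^j\le N^{-2}$. Then

$$j=O(\log n),\qquad\gamma^{-j}N^{-2}\le C\tau^j,\qquad\tau^j\le N^{-2\nu}.$$

Each $g_j$ is a difference of convex functions whose Lipschitz constants are bounded independently of $j$, because

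$$U^j\tilde v-v=U^jw+\beta^jK^j(\tilde v-w)-v.$$

By 4.1, lemma 5 and Fourier inversion,

$$\gamma^{-n}\|U^n\tilde v-v\|\le\int\gamma^{-j}|\chi|^{n-j}|\widehat{g_j^\circ}|\,d\xi+C\tau^jn^{-1/2}+C\gamma^{-j}(\rho_1/\rho)^{n-j}.$$

The last term is exponentially small. For $|\xi|\le\xi_*$, the integrand is at most

$$C\xi^{2d-2}e^{-cn\xi^2}+C\tau^je^{-c(n-j)\xi^2}$$

by 4.2 and 2.3. This range contributes $O(n^{-1/2}(N^{-2}+\tau^j))$. For $|\xi|\ge\xi_*$ we have $|\widehat{g_j^\circ}|\le C\xi^{-2}$ by 2.2. By lemma 9, applied with $n-j$, this range contributes at most $\gamma^{-j}N^{-2}n^{-1/2+o(1)}$. The total is at most $N^{-2\nu}n^{-1/2+o(1)}$. □

In a separable model $U(h(s)|x|+g)=h(s)|x|+\phi+\beta Kg$, where now

$$\phi(x):=\max_a\Big\{h'(a)|x|+\beta\sum_{y,s'}P(s'|a,y)h(s')|L_yx|\Big\}.$$

So $v=h(s)|x|+D$ with $D:=\sum_{j\geq0}\beta^jK^j\phi$. For any $\tilde v$ we can write $U\tilde v=h(s)|x|+f(x)$, and then

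$$U^{n+1}\tilde v-v=\beta^nK^n(f-D).\tag{4.4}$$

**Proof of theorem 3.** The function $f$ in 4.4 is elementary. If $\phi$ were affine on the edge, an action maximizing at its midpoint would be optimal at both ends. So $\phi$ has a kink at some $u_0$, and $D$ has kinks at all points $u_0-j\lambda_y$, $j\ge0$.

Let $l$ be the linear function that agrees with $f-D$ at the vertices. Note that $Kl=l$. If $l(q)\ne0$, then 4.4 is asymptotic to $\beta^nl(q)$ and we are done. Otherwise we may replace $f$ by $f-l$.

Put $g:=f-D$, $\kappa:=\kappa_D-\kappa_f$ and $z:=\log(q_1/q_2)$. By lemma 5 ii) and 2.1, it suffices to bound $|M^ng^\circ(z)|$ from below. For $d=1$, (D) makes $\lambda_0/\lambda_1$ irrational, and lemma 6 applies. So let $d\ge2$, fix $0<\delta<1/(20d)$, and let $n$ be large.

*Step 1: a frequency that $f$ does not cancel.* By Dirichlet's theorem on simultaneous approximation, there is a positive multiple $\xi_1$ of $2\pi/|b_1|$ with

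$$\Delta(\xi_1)\le n^{-1/2-2\delta},\qquad\xi_1\le CNn^{2(d-1)\delta}.$$

Let $m$ be the number of kinks of $f$. Since $\xi_1\Delta(\xi_1)^{d-1}\le C$, condition (D) gives $\langle j\xi_1\lambda_0\rangle\ge n^{-o(1)}$ for $1\le j\le m$. Thus the $m+1$ points $\xi_1(u_0-j\lambda_0)$, $0\le j\le m$, are $n^{-o(1)}$ apart modulo $2\pi$. By the pigeonhole principle, one of the kinks $u_*=u_0-j\lambda_0$ of $D$, $0\le j\le m$, satisfies

$$\langle\xi_1(u-u_*)\rangle\ge n^{-o(1)}\quad\text{for every kink }u\text{ of }f.$$

Its mass under $\kappa_D$ is at least a constant $c_*>0$, since it is one of $m+1$ fixed atoms.

Let $J:=\lceil n^\delta\rceil$ and consider the normalized Fejér kernel

$$\Phi(t):=\sum_{|j|<J}\frac{J-|j|}{J^2}e^{ijt}.$$

It has mean $1/J$ and satisfies $\Phi(0)=1$ and $0\le\Phi(t)\le\pi^2/(J\langle t\rangle)^2$. Integrate $\Phi(\xi_1(u-u_*))$ against $\kappa$.

- The nonnegative measure $\kappa_D$ contributes at least $c_*$.
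- The atoms of $\kappa_f$ contribute $o(1)$.
- The density of $\kappa_f$ contributes $O(1/J)$, because it is bounded by $Ce^{-|u|}$ and the integrand has period at most $|b_1|$.

The term $j=0$ of $\Phi$ accounts for only $O(1/J)$, and the coefficients of $\Phi$ sum to one. Hence some $\xi_0=j\xi_1$ with $1\le j<J$ satisfies

$$|\hat\kappa(\xi_0)|\ge c_*/2,\qquad\Delta(\xi_0)\le n^{-1/2-\delta},\qquad c\le\xi_0\le CNn^{(2d-1)\delta}.\tag{4.5}$$

*Step 2: isolating this frequency.* We average over horizons. Put $\omega:=e^{i\xi_0\lambda_0}$, $k:=\lceil n^{10d\delta}\rceil$ and $T:=Nn^{4d\delta}$. By 2.2,

$$\sum_{j=0}^k2^{-k}\binom kj\bar\omega^jM^{n+j}g^\circ(z)=\frac1{2\pi}\int e^{i\xi z}\chi^n\Big(\frac{1+\bar\omega\chi}2\Big)^k\hat G\,\hat\kappa\,d\xi.\tag{4.6}$$

First consider $\xi=\xi_0+tn^{-1/2}$ with $|t|\le C_1\log n$. Choose $\epsilon_y\equiv\xi_0b_y\pmod{2\pi}$ with $|\epsilon_y|\le n^{-1/2-\delta}$. Then

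$$\chi(\xi)=\omega\sum_y\mu_y\exp\{i(\epsilon_y+t\lambda_yn^{-1/2})\}.$$

Put $\sigma^2:=\sum_y\mu_y\lambda_y^2$. Expanding the logarithm to second order and using $\sum_y\mu_y\lambda_y=0$, we get, uniformly in $t$,

$$\chi(\xi)^n=\omega^n\exp\Big\{in\sum_y\mu_y\epsilon_y-\tfrac12\sigma^2t^2+o(1)\Big\}.$$

The $k$-th power in 4.6 tends to $1$ uniformly, since $kn^{-1/2}\log n\to0$. The other factors equal their values at $\xi_0$ times $1+o(1)$; for $\hat\kappa$ this follows from uniform continuity and 4.5. So this part of the integral has modulus at least

$$cn^{-1/2}\xi_0^{-2}\ge c\,n^{-(d-1/2)-(4d-2)\delta}.\tag{4.7}$$

We show that the rest of the integral is of smaller order. The complement of $R_n$ contributes $O(e^{-c\log^2n})$. By lemma 9 ii), the range $|\xi|\ge T$ contributes at most $n^{-(d-1/2)-4d\delta+o(1)}$.

For any remaining $\xi$, lemma 9 i) gives $1\le|\xi-\xi_0|\le2T$. Also $\Delta(\xi-\xi_0)\le2n^{-1/2}\log n$. So (D) gives $\langle(\xi-\xi_0)\lambda_0\rangle\ge n^{-4d\delta-o(1)}$. By 2.3 the same lower bound holds for $|1-\bar\omega\chi(\xi)|$. Since $|1+x|^2\le4-|1-x|^2$ for complex $|x|\le1$, the $k$-th power in 4.6 has modulus at most $\exp(-n^{2d\delta-o(1)})$ at such $\xi$.

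It follows that $|M^{n+j}g^\circ(z)|$ is at least a constant times the right side of 4.7 for some $0\le j\le k$. As $k\le n$ and $\delta$ is arbitrarily small, the theorem follows. □

**Proof of theorem 4.** i) The overlap implies that $l\lambda_0$ is an integer combination of the $b_y$. By 2.3, $|1-\chi^l|\le C\Delta$. Define

$$\sum_jc_jt^j:=\Big(\frac{t^l-\gamma^l}{1-\gamma^l}\Big)^{2k},\qquad\tilde v:=\sum_jc_jU^jw.$$

The function $g:=w-v$ does not depend on $s$, and $\sum_jc_j=1$. So $\tilde v-v=\sum_jc_j\beta^jK^jg$. The Fourier transform of $(U^n\tilde v-v)^\circ$ is therefore a constant times $\gamma^n\chi^n(1-\chi^l)^{2k}\widehat{g^\circ}$. Here $\widehat{g^\circ}$ is integrable by 2.2, and

$$|\chi|^n|1-\chi^l|^{2k}\le C\Delta^{2k}e^{-cn\Delta^2}\le Cn^{-k}.$$

Fourier inversion gives the claim.

ii) Let $g:=f-D\ne0$ as in 4.4. If $g$ is nonzero at a vertex, the error is at least $c\beta^n$. Otherwise $|g^\circ|\le CG$, so $\widehat{g^\circ}$ is analytic on $\mathbb R$ and not identically zero.

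Fix $\eta>0$. Hoeffding's inequality gives $\int_{|z|>\eta n}|M^ng^\circ|\le Ce^{-cn}$. Choose $\xi$ near $0$ with $\widehat{g^\circ}(\xi)\ne0$ and $|\chi(\xi)|>\max(e^{-c},e^{-\eta})$. From $|\chi(\xi)^n\widehat{g^\circ}(\xi)|\le\int|M^ng^\circ|$ we obtain

$$\sup_{|z|\le\eta n}|M^ng^\circ(z)|\ge e^{-\eta n}\quad\text{for large }n.$$

The corresponding priors satisfy $q_1^\alpha q_2^{1-\alpha}\ge\frac12e^{-\eta n}$. So $\|U^{n+1}\tilde v-v\|\ge\frac12\gamma^ne^{-2\eta n}$. Let $\eta\downarrow0$. □

## 5. Computational aspects and additional remarks

By 1.2, van Hee's terminal function reaches uniform accuracy $\epsilon$ with the horizon

$$\frac{\log(1/\epsilon)-\frac12\log\log(1/\epsilon)}{\log(1/\gamma)}+O(1).$$

In the model of theorem 1, a fixed elementary terminal function saves at most a bounded number of these steps. The bound has to depend on the function, as the choice $U^jw$ shows.

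In separable models satisfying (D), theorem 2 replaces the coefficient $\frac12$ by $d-\frac12-o(1)$. There $\Gamma^w/\hat G=\hat\kappa_\phi/(1-\gamma\chi)$, and $\kappa_\phi$ is a finite sum of atoms. So 4.3 is an explicit system of $2d-2$ linear equations that does not involve the unknown Bayesian value. We have not determined whether the exponent in theorem 2 is optimal when $\tau>0$.

Martin (1967) uses a terminal function that does not depend on the prior, with an error bound of order $\beta^n$. Bounds that depend on the prior were proposed by Satia and Lave (1973) and sharpened by van Hee (1976, 1978). Known-parameter values serve a similar purpose in the QMDP rule of Littman, Cassandra and Kaelbling (1995), in the tree search of Dimitrakakis (2008), and in the informed value iteration of Arumugam and Singh (2022). These works study particular terminal functions. We know of no earlier lower bound that holds for all piecewise linear ones.

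The change of measure in 2.1 and the order $\rho^nn^{-1/2}$ for the Bayes risk of a single decision are classical; see Chernoff (1952), Efron and Truax (1968), and Moscarini and Smith (2002). Those results concern losses of one sign and do not exclude cancellation. Dolgopyat and Fernando (2023) show that Edgeworth expansions for distributions with $d+1$ atoms typically break down at order $n^{-d/2}$. The idea of examining the frequencies at which $|\chi|$ is nearly one comes from that line of work. The additional points in theorem 3 are that no elementary function cancels all these frequencies, and that one of them can be detected at any prescribed prior with $q_1q_2>0$.

Condition (C$_\tau$) adapts the usual span contraction for Markov decision processes. Our separable models belong to the class studied by Sobel (1981), and their value functions are separable in van Hee's sense. The construction in theorem 4 i) is a form of Richardson extrapolation.

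## Literature

Arumugam, D. and S. Singh (2022); Planning to the information horizon of BAMDPs via epistemic state abstraction, NeurIPS, arXiv:2210.16872.

Chernoff, H. (1952); A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, Ann. Math. Statist. 23.

Dimitrakakis, C. (2008); Tree exploration for Bayesian RL exploration, CIMCA, arXiv:0902.0392.

Dolgopyat, D. and K. Fernando (2023); An error term in the central limit theorem for sums of discrete random variables, Int. Math. Res. Not. 2023, 18664–18713.

Efron, B. and D. Truax (1968); Large deviations theory in exponential families, Ann. Math. Statist. 39.

van Hee, K.M. (1976); Approximations in Bayesian controlled Markov chains, Memorandum COSOR 76-15, Eindhoven University of Technology.

van Hee, K.M. (1978); Bayesian control of Markov chains, Mathematical Centre Tracts 95, Amsterdam.

Littman, M.L., A.R. Cassandra and L.P. Kaelbling (1995); Learning policies for partially observable environments: scaling up, ICML.

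Martin, J.J. (1967); Bayesian decision problems and Markov chains, Wiley, New York.

Moscarini, G. and L. Smith (2002); The law of large demand for information, Econometrica 70.

Satia, J.K. and R.E. Lave (1973); Markovian decision processes with uncertain transition probabilities, Operations Research 21.

Shepp, L.A. (1964); A local limit theorem, Ann. Math. Statist. 35.

Sobel, M.J. (1981); Myopic solutions of Markov decision processes and stochastic games, Operations Research 29.
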